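\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{Strong Gaussian Approximation of Constant Learning Rate SGD\\ Below the KMT Rate: Sharp Exponents and Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely constant learning rate stochastic gradient descent (SGD) can be coupled with a Gaussian process when the learning rate $\gamma=n^{-a}$ shrinks with the number of iterates $n$ and the gradient noise has only $p>2$ moments. For sums of independent vectors the answer is the Koml\'os--Major--Tusn\'ady (KMT) rate $n^{1/p}$. We show that SGD can do polynomially better. After burn in, the accumulated errors of Richardson--Romberg extrapolation over $s$ learning rates, with $s=1$ being plain SGD, can be coupled with a Gaussian process with maximal error $n^{\beta+o(1)}$, where
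\[
\beta=\Bigl(\frac1p-s\Bigl(a-\frac2p\Bigr)_+\Bigr)_+ .
\]
This holds for nonlinear SGD with state dependent noise in every fixed dimension. When $\beta>0$, no Gaussian process and no coupling gives a smaller exponent in general, and our upper and lower bounds also match in their dependence on the failure probability. Extrapolation, which was introduced to cancel bias, therefore also suppresses the effect of heavy tails. At $\gamma=n^{-1/2}$, six moments give error $n^{o(1)}$ for plain SGD and five suffice after one extrapolation. We also obtain sharp rates for the iterate trajectory over polynomial horizons, and $n^{-1/2+o(1)}$ accuracy for boundary crossing probabilities with finitely many moments.
\end{abstract}

\section{Introduction}

Let $\theta^*$ minimize a smooth, strongly convex function $G(\theta)=\E g(\theta,X)$ on $\R^d$. Given i.i.d.\ observations $X_k$, SGD with constant learning rate $\gamma$ is the recursion
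\begin{equation}\label{eq:sgd}
\theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma\nabla g(\theta_{k-1}(\gamma),X_k).
\end{equation}
Simultaneous confidence intervals and boundary crossing probabilities concern the whole path of accumulated errors $\sum_{k\le m}(\theta_k-\theta^*)$, $m\le n$. A strong approximation transfers such questions to a Gaussian process built on the same probability space. Its quality is measured by the maximal distance between the two paths.

\citet{KW} obtained such approximations in the joint limit $n\to\infty$, $\gamma\to0$. Their error is of order $n^{1/p}+n\gamma$ after burn in. At $\gamma\asymp n^{-1/2}$, after a bias correction, it is of order $n^{1/4}$ however many moments are assumed. All of their bounds contain the term $n^{1/p}$, which comes from coupling the partial sums of the noise \citep{KMT}. That term cannot be improved for partial sums, so it is natural to regard it as the final target for SGD.

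We show that the true rate is different. The largest of $n$ noise vectors has size about $J=n^{1/p}$. It puts a step of height $J$ into a random walk, and no Gaussian walk can follow this step. In the accumulated SGD error it only changes the slope, by $\gamma J$. Gaussian noise can produce the same change of slope over $J^2$ iterations, during which the two paths separate by $\gamma J^3$. This is smaller than $J$ as soon as $\gamma J^2<1$. For Richardson--Romberg extrapolation over $s$ learning rates, the weights that cancel the bias also cancel the initial response to each observation. The response after $k$ steps is of order $J(\gamma k)^s$, which suggests the rate
\begin{equation}\label{eq:rate}
r_s(J)=J\min\{1,\gamma J^2\}^s .
\end{equation}

Our main result is that $1+r_s(J)$ is attained up to a factor $n^{o(1)}$, and that no Gaussian process improves on the term $r_s(J)$. Table~\ref{tab} shows the exponents at $\gamma=n^{-1/2}$. The heuristic above leaves two difficulties. The discrepancies caused by all the smaller observations must not accumulate. In addition, the nonlinear terms of SGD have partial sums with fluctuations of order $\sqrt{n\gamma}$, which can be far above the target, so they have to become part of the Gaussian process.

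\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Number of moments $p$ & $4$ & $9/2$ & $5$ & $6$\\
\midrule
Sums of i.i.d.\ vectors (KMT) & $1/4$ & $2/9$ & $1/5$ & $1/6$\\
Plain SGD ($s=1$) & $1/4$ & $1/6$ & $1/10$ & $0$\\
Richardson--Romberg ($s=2$) & $1/4$ & $1/9$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Exponent of $n$ in the best coupling error for accumulated errors at $\gamma=n^{-1/2}$.}\label{tab}
\end{table}

\subsection{Related work}

The closest work is \citet{KW}, whose setting we adopt. It builds on the moment bounds and the linearization of \citet{Wei}. \citet{LLRW} prove strong approximations at a fixed learning rate. For general stationary sequences, \citet{BLW} and \citet{LW} reach $o(n^{1/p})$ in the scalar and vector cases. None of these results has an exponent below $1/p$ under $p$ moments.

For decreasing learning rates, \citet{LLZ} bound the Prokhorov distance between the partial sum path and Brownian motion. They show that heavy tails and the smoothing done by the recursion each limit this distance. Our comparison process is smoothed in the same way as SGD, and the smoothing then works against the heavy tails. Richardson--Romberg extrapolation for SGD has been studied as a way to reduce bias \citep{DDB,Shesh}. We are not aware of earlier work on its effect on the optimal coupling rate.

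Several ingredients of the proof come from earlier work. The merging scheme in Proposition~\ref{prop:absorb} is the recursive Gaussian transport of \citet{LW}. We need, and prove, a version whose error is proportional to the size of the perturbation whatever the block length. \citet{GZ} obtained an estimate of that kind for independent summands with smooth laws. Couplings based on Edgeworth expansions appear in \citet{Davie}, localization by finite memory is standard \citep{BLW}, and lower bounds from local increments go back to \citet{Bartfai}. What is new is the rate \eqref{eq:rate}, the matching of polynomial block moments that attains it, and its optimality.

\section{Assumptions and notation}\label{sec:assume}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|V\|_q=(\E|V|^q)^{1/q}$. Put $A=\nabla^2G(\theta^*)$, $Z_j=\nabla g(\theta^*,X_j)$ and $S=\E Z_jZ_j^\top$. The following assumptions are in force throughout.

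\begin{assumption}\label{a1}
$G$ is $C^2$ and $\mu$-strongly convex. The $X_j$, $j\in\mathbb Z$, are i.i.d.\ in a standard Borel space, and $\E\nabla g(\theta,X_1)=\nabla G(\theta)$.
\end{assumption}
\begin{assumption}\label{a2}
For some $p>2$ we have $\|Z_1\|_p<\infty$ and $\|\nabla g(\theta,X_1)-\nabla g(\theta',X_1)\|_p\le L_p|\theta-\theta'|$ for all $\theta,\theta'$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\nabla^2G(\theta)-A\|\le L_H|\theta-\theta^*|$ in a neighborhood of $\theta^*$.
\end{assumption}
\begin{assumption}\label{a4}
$S$ is positive definite.
\end{assumption}

The first three are the basic assumptions of \citet{KW}, at the single order $p$. We add the fourth. The noise need not have a density. We call the model \emph{additive} if $\nabla g(\theta,X_j)=A(\theta-\theta^*)+Z_j$.

For a learning rate $\eta$ let $\Delta_j(\eta)=\theta_j(\eta)-\theta^*$ and $Q_\eta=I-\eta A$. Then
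\begin{equation}\label{eq:lin}
\Delta_j(\eta)=Q_\eta\Delta_{j-1}(\eta)+\eta\{-Z_j+\nu_j(\eta)\},\qquad \nu_j(\eta)=R_j+D_j,
\end{equation}
where $R_j=A\Delta_{j-1}-\nabla G(\theta_{j-1})$ and $D_j=\nabla G(\theta_{j-1})-\nabla g(\theta_{j-1},X_j)+Z_j$. Fix an integer $s\ge1$. Run SGD at the rates $\gamma,2\gamma,\dots,s\gamma$ on the same observations from a fixed $\theta_0$, and set
\[
\hat\Delta_k=\sum_{l=1}^sc_l\Delta_k(l\gamma),\qquad c_l=(-1)^{l-1}\binom sl .
\]
Thus $s=1$ is plain SGD and $s=2$ gives $2\theta_k(\gamma)-\theta_k(2\gamma)$. The weights satisfy
\begin{equation}\label{eq:weights}
\sum_lc_l=1,\qquad \sum_lc_l\,l^k=0\quad(1\le k<s),\qquad \sum_lc_l\,l^s=(-1)^{s-1}s!\,.
\end{equation}

Each recursion has a stationary solution. Along these solutions define
\[
W_j=-Z_j+\sum_lc_l\nu_j(l\gamma),\qquad m_\gamma=\E W_0,\qquad S_\gamma=\sum_{j\in\mathbb Z}\Cov(W_0,W_j).
\]
By \eqref{eq:lin}, $A^{-1}m_\gamma$ is the stationary bias of the extrapolated iterate and $A^{-1}S_\gamma A^{-1}$ is its long run covariance. For i.i.d.\ inputs $W_j^\diamond\sim N(m_\gamma,S_\gamma)$, the Gaussian comparison process is
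\[
\Delta^\diamond_j(\eta)=Q_\eta\Delta^\diamond_{j-1}(\eta)+\eta W^\diamond_j,\qquad \Delta_0^\diamond(\eta)=\theta_0-\theta^*,\qquad
\hat\Delta_k^\diamond=\sum_lc_l\Delta_k^\diamond(l\gamma).
\]
Fix $a_0\in(0,1)$. We always assume that the learning rate and the burn in length $n_0$ satisfy
\[
n^{-1}\le\gamma\le n^{-a_0},\qquad n_0\ge\frac{6\log n}{\mu\gamma},
\]
and we write $\cS_m=\sum_{k=1}^m\hat\Delta_{n_0+k}$ and $\cS^\diamond_m=\sum_{k=1}^m\hat\Delta^\diamond_{n_0+k}$. Constants, and the meaning of ``large $n$'', may depend on the model and on $\theta_0,s,a_0,\varepsilon$. They do not depend on $\gamma$, $n_0$ or the level $J$ below.

\section{Accumulated errors: sharp strong approximation}\label{sec:sum}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\varepsilon>0$. For all large $n$ and every $J\in[n^{1/p},n^{1/2}]$ there is a coupling such that
\[
\PP\Bigl\{\max_{m\le n}|\cS_m-\cS_m^\diamond|>n^\varepsilon\bigl(1+r_s(J)\bigr)\Bigr\}\le n^{1+\varepsilon}J^{-p}.
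\]
\end{theorem}

\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:upper}. We truncate the noise at $J$ and cut time into short blocks, slightly longer than $J^2$. On each block we couple the sums of the noise against all polynomials of degree at most $s$ with their Gaussian counterparts, with error $n^{o(1)}$. What remains of the noise is not coupled at all. Its partial sums are of order $J$, but it is orthogonal to these polynomials, so the SGD recursion damps it by the factor $(\gamma J^2)^s$.

The $n^{o(1)}$ errors in the block sums would accumulate. We absorb them into the Gaussian sequence by Proposition~\ref{prop:absorb}. The nonlinear terms are absorbed in the same way, on blocks longer than $1/\gamma$. Truncation shifts the mean by an amount whose accumulated effect can be as large as $J$. We therefore correct the mean and covariance in total variation, where the cost is only $\sqrt nJ^{1-p}\le nJ^{-p}$, up to logarithms.
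\end{proof}

For the converse, suppose that the noise has no moments beyond order $p$, in the sense that
\begin{equation}\label{eq:tail}
\PP\{|Z_1|>t\}\ge t^{-p-o(1)}\qquad(t\to\infty).
\end{equation}
For example, the tail $t^{-p}(\log t)^{-2}$ is compatible with both \eqref{eq:tail} and Assumption~\ref{a2}.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:tail}. Let $\varepsilon\in(0,1)$ and let $J\in[n^{1/p},n^{1/2}]$ satisfy $r_s(J)\ge n^\varepsilon$. Suppose that $\gamma J\le n^{-\varepsilon}$ or that the model is additive. Then for all large $n$, every Gaussian process $(\mathcal G_m)_{m\le n}$ in $\R^d$, with any mean and covariance, and every coupling,
\[
\PP\Bigl\{\max_{m\le n}|\cS_m-\mathcal G_m|>n^{-\varepsilon}r_s(J)\Bigr\}\ge(1-\varepsilon)\,nJ^{-p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Both the threshold and the probability match Theorem~\ref{thm:upper} up to arbitrarily small powers of $n$.

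\begin{corollary}[Exact exponent]\label{cor:exp}
Let $\gamma=n^{-a+o(1)}$ with $0<a\le1$, and put
\[
\beta_s=\Bigl(\frac1p-s\Bigl(a-\frac2p\Bigr)_+\Bigr)_+ .
\]
\textup{(a)} For every $\varepsilon>0$ there are couplings with $\PP\{\max_{m\le n}|\cS_m-\cS_m^\diamond|\le n^{\beta_s+\varepsilon}\}\to1$.

\noindent\textup{(b)} Assume \eqref{eq:tail} and $\beta_s>0$, and suppose that $a>1/p$ or that the model is additive. Then for every $\varepsilon>0$, all Gaussian processes and all couplings, $\PP\{\max_{m\le n}|\cS_m-\mathcal G_m|\le n^{\beta_s-\varepsilon}\}\to0$.
\end{corollary}

\begin{proof}
Apply the two theorems with an arbitrarily small $\varepsilon'$ in place of $\varepsilon$. Take $J=n^{1/p+\varepsilon'}$ in the first and $J=n^{1/p}$ in the second.
\end{proof}

There is thus a transition at $\gamma=n^{-2/p}$. Above it, the KMT exponent is correct. Below it, the exponent decreases linearly in $a$, with slope $-s$, until it reaches zero. In that range the lower bound applies to every individual model satisfying \eqref{eq:tail}.

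\section{Burn in and Richardson--Romberg extrapolation at the true optimum}\label{sec:opt}

The inputs of our Gaussian process have the stationary mean and the long run covariance. For $\gamma=O(n^{-1/2})$ these can be replaced by quantities evaluated at $\theta^*$, with no loss in the exponent. Let $\Gamma$ solve $A\Gamma+\Gamma A=S$.

\begin{theorem}\label{thm:opt}
Let $p\ge3$. Corollary~\ref{cor:exp}\textup{(a)} remains true with inputs $W_j^\diamond\sim N(m,S)$ in each of the following cases.

\noindent\textup{(i)} $\sqrt n\gamma\to0$ and $m=0$.

\noindent\textup{(ii)} $\sqrt n\gamma=O(1)$, $\nabla^2G$ is differentiable at $\theta^*$, and $m=-\frac\gamma2\nabla^3G(\theta^*)[\Gamma]$ if $s=1$, while $m=0$ if $s\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:cons}. With $m=0$ and $s\le2$, the Gaussian iterates are those in Theorems 4.1 and 4.3 of \citet{KW}, so the gain comes from the coupling alone. For example, with four moments, $s=1$ and $\gamma=n^{-3/4}$, their burn in bound is $n^{1/4}$ and ours is $n^{o(1)}$.

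\section{Strong approximation of the iterate trajectory}\label{sec:traj}

The iterates are one order less smooth than their sums. The same coupling gives the corresponding rate, with $s-1$ in place of $s$.

\begin{theorem}\label{thm:traj}
The coupling of Theorem~\ref{thm:upper} also satisfies
\[
\PP\Bigl\{\max_{k\le n}|\hat\Delta_{n_0+k}-\hat\Delta^\diamond_{n_0+k}|>n^\varepsilon\gamma\bigl(1+r_{s-1}(J)\bigr)\Bigr\}\le n^{1+\varepsilon}J^{-p}.
\]
Conversely, under the conditions of Theorem~\ref{thm:lower} with $r_{s-1}$ in place of $r_s$,
\[
\PP\Bigl\{\max_{k\le n}|\hat\Delta_{n_0+k}-\mathcal G_k|>n^{-\varepsilon}\gamma\,r_{s-1}(J)\Bigr\}\ge(1-\varepsilon)\,nJ^{-p}.
\]
\end{theorem}

The two parts are proved with Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $n\le\gamma^{-p/2}$, the error on the natural scale $\sqrt\gamma$ of the iterates is, up to $n^{o(1)}$,
\[
\sqrt\gamma+\bigl(\sqrt\gamma\,n^{1/p}\bigr)^{2s-1}.
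\]
It vanishes for horizons up to $\gamma^{-p/2+\varepsilon}$. At $n\asymp1/\gamma$ and $s=1$ we recover the exponent $1/2-1/p$ in Theorem 5.1 of \citet{KW}, and the lower bound shows that it is optimal. With three moments, one extrapolation improves the error to $\gamma^{1/2-o(1)}$.

\section{An application to boundary crossing}\label{sec:cross}

Under \eqref{eq:tail}, a single large increment keeps the normalized random walk at Prokhorov distance at least $n^{-(p-2)/(2p+2)-o(1)}$ from Brownian motion. No finite number of moments therefore gives the Berry--Esseen exponent $1/2$ for the path of a random walk. For SGD a finite number is enough.

\begin{corollary}\label{cor:cross}
Let $\gamma=n^{-a+o(1)}$ with $0<a<1$, and let $p\ge3(2s+1)/(2as)$. In the maximum norm, the Prokhorov distance between the laws of $(\cS_m/\sqrt n)_{m\le n}$ and $(\cS^\diamond_m/\sqrt n)_{m\le n}$ is at most $n^{-1/2+o(1)}$. For fixed $v\ne0$ and $\tau\in(0,1)$, uniformly over all real boundaries $(h_m)$,
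\[
\Bigl|\PP\bigl\{\max_{\tau n\le m\le n}(v^\top\cS_m-h_m)>0\bigr\}-\PP\bigl\{\max_{\tau n\le m\le n}(v^\top\cS^\diamond_m-h_m)>0\bigr\}\Bigr|\le n^{-1/2+o(1)}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cons}. At $\gamma=n^{-1/2}$ the condition is $p\ge9$ for plain SGD and $p\ge15/2$ for $s=2$.

\section{Discussion}

The number of noise moments does not by itself determine how close an SGD path is to a Gaussian one. The learning rate and the order of extrapolation enter through \eqref{eq:rate}, and together they can remove the polynomial error altogether.

Our results identify exponents and leave logarithmic factors open. When $\beta_s=0$ we do not determine whether the error can tend to zero. The couplings depend on $n$ and $J$, and they use burn in and a nonsingular $S$. For $a\le1/p$ we prove the lower bound only for additive models, which shows that the exponent is sharp over the class. Decreasing learning rates and momentum are natural next cases, since both change the initial response to an observation.

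\begin{thebibliography}{99}
\small
\bibitem[B\'artfai(1966)]{Bartfai} P. B\'artfai. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.}, 1:161--168, 1966.
\bibitem[Berkes et~al.(2014)]{BLW} I. Berkes, W. Liu and W. B. Wu. Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.}, 42:794--817, 2014.
\bibitem[Borell(1975)]{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216, 1975.
\bibitem[Chernozhukov et~al.(2017)]{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
\bibitem[Davie(2014)]{Davie} A. M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}. Springer, 2014.
\bibitem[Dieuleveut et~al.(2020)]{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48:1348--1382, 2020.
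\bibitem[Freedman(1975)]{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.
\bibitem[G\"otze and Zaitsev(2001)]{GZ} F. G\"otze and A. Yu. Zaitsev. Multidimensional Hungarian construction for vectors with almost Gaussian smooth distributions. 2001. arXiv:1402.1420.
\bibitem[Keslin and Wu(2026)]{KW} J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
\bibitem[Koml\'os et~al.(1976)]{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34:33--58, 1976.
\bibitem[Li et~al.(2026a)]{LLRW} J. Li, Z. Lou, S. Richter and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem[Li et~al.(2026b)]{LLZ} Xiang Li, J. Liang and Z. Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338, 2026.
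\bibitem[Li and Wu(2026)]{LW} Xiaoli Li and W. B. Wu. Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. arXiv:2612.25775, 2026.
\bibitem[Rio(2009)]{Rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.}, 22:146--163, 2009.
\bibitem[Sheshukova et~al.(2025)]{Shesh} M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. In \emph{ICLR}, 2025.
\bibitem[Strassen(1965)]{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem[Villani(2009)]{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wei et~al.(2025)]{Wei} Z. Wei, J. Li, Z. Lou and W. B. Wu. Gaussian approximation and concentration of constant learning-rate stochastic gradient descent. In \emph{NeurIPS}, 2025.
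\end{thebibliography}

\appendix

\section{Linearization, smoothing and truncation}\label{app:prelim}

In all proofs $n$ is large, and $x\lesssim y$ means $x\le(\log n)^Cy$. A probability or an error is \emph{negligible} if it is $O(n^{-K_0})$, where $K_0$ can be prescribed arbitrarily in advance. The constructions may depend on $K_0$. An event holds \emph{w.o.p.}\ (with overwhelming probability) if its complement is negligible. We take unions of polynomially many negligible events without comment.

To \emph{truncate} $x$ at $v$ means to replace it by $x\mathbf 1\{|x|\le v\}$. The $i$th \emph{$\ell$-block} is $\{(i-1)\ell+1,\dots,i\ell\}$. Successive couplings are joined by the gluing lemma. For a stationary $1$-dependent sequence $T=(T_i)$ indexed by $\ell$-blocks, its mean and covariance per step are
\[
\mathfrak m(T)=\ell^{-1}\E T_0,\qquad \mathfrak S(T)=\ell^{-1}\sum_{|i|\le1}\Cov(T_0,T_i).
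\]
They are unchanged when the $T_i$ are summed over longer blocks.

\subsection{Moment bounds and the initialization}

Let $\eta\in\{\gamma,\dots,s\gamma\}$ and $\mathcal F_j=\sigma(X_i:i\le j)$. Assumptions~\ref{a1}--\ref{a3} give
\begin{equation}\label{eq:RD}
|R_j|\le C\min\{|\Delta_{j-1}|,|\Delta_{j-1}|^2\},\qquad \E[D_j|\mathcal F_{j-1}]=0,\qquad \E[|D_j|^p|\mathcal F_{j-1}]\le C|\Delta_{j-1}|^p.
\end{equation}
For two runs on the same observations they also give $\|\nu_j-\nu_j'\|_p\le C\|\Delta_{j-1}-\Delta'_{j-1}\|_p$.

If $\E[V|U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$ \citep{Rio}. The vector case follows by taking inner products with an independent standard Gaussian vector. The map $x\mapsto x-\eta\nabla G(\theta^*+x)$ is $(1-\eta\mu)$-Lipschitz. Hence, as in \citet{Wei},
\[
\|\Delta_j-\Delta_j'\|_p^2\le(1-\eta\mu)\|\Delta_{j-1}-\Delta_{j-1}'\|_p^2,\qquad
\|\Delta_j\|_p^2\le(1-\eta\mu)\|\Delta_{j-1}\|_p^2+C\eta^2 .
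\]
Starting ever further in the past yields the stationary solution, and
\begin{equation}\label{eq:contract}
\|\Delta_j-\Delta'_j\|_p\le e^{-\mu\gamma j/2}\|\Delta_0-\Delta_0'\|_p,\qquad \|\Delta_j\|_p\le C\sqrt\gamma .
\end{equation}
The second bound holds for the stationary run and for runs started at $\theta^*$. It gives $|m_\gamma|\le C\gamma$. Restarting at $\theta^*$ at time $0$ gives $\|\Cov(W_0,W_j)\|\le Ce^{-\mu\gamma|j|/2}$, so $S_\gamma$ is well defined. Lemma~\ref{lem:trunc} shows that $S_\gamma\to S$.

Let $n_1=\lceil6\log n/(\mu\gamma)\rceil$ and $N=n+n_1\lesssim n$. Shift time so that the retained iterates have indices $n_1<k\le N$. From now on $\nu_j(\eta)$ refers to the stationary run. For a sequence $u=(u_j)_{1\le j\le N}$ put
\[
F_\eta u(k)=\eta\sum_{j=1}^kQ_\eta^{k-j}u_j,\qquad F=\sum_lc_lF_{l\gamma},\qquad \cK u(m)=\sum_{k=1}^mFu(k).
\]
By \eqref{eq:lin} and \eqref{eq:contract}, the retained SGD and Gaussian iterates are within $Cn^{-3}$ in $L^p$ of
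\begin{equation}\label{eq:reduced}
\sum_lc_lF_{l\gamma}\{-Z+\nu(l\gamma)\}(k)\qquad\text{and}\qquad FW^\diamond(k),
\end{equation}
respectively. Outside an event of probability $O(n^{-p})=o(nJ^{-p})$, these differences sum in norm to at most $\gamma$. We may therefore work with \eqref{eq:reduced} in all proofs.

\subsection{The linear filter}

The operators $F$ and $\cK$ are convolutions with the kernels
\[
\kappa(i)=\gamma\sum_lc_l\,l\,Q_{l\gamma}^i,\qquad K(i)=\sum_{t=0}^i\kappa(t)=A^{-1}\Bigl(I-\sum_lc_lQ_{l\gamma}^{i+1}\Bigr)\qquad(i\ge0),
\]
both set to zero for $i<0$. The binomial theorem and \eqref{eq:weights} give, for $\gamma i\le C$,
\begin{equation}\label{eq:kernel}
\kappa(i)=\gamma\sum_{t\ge s-1}\binom it(-\gamma A)^t\sum_lc_l\,l^{t+1}=s!\binom i{s-1}\gamma^sA^{s-1}+O\bigl(\gamma(\gamma i)^s\bigr).
\end{equation}

Let $w$ be the power of two in $[\gamma^{-1}\log^2n,2\gamma^{-1}\log^2n)$. We call the $w$-blocks \emph{windows}. Write $|u|_\infty=\max_j|u_j|$ and $\|u\|_\Sigma=\max_{m\le N}|\sum_{j\le m}u_j|$. Let $\osc(u)$ be the maximum of $|\sum_{j\in I}u_j|$ over intervals $I\subset[1,N]$ of length at most $w$. Call $u$ \emph{$\ell$-balanced} if $\sum_{j\in I}j^ku_j=0$ for $0\le k\le s$ and every $\ell$-block $I\subset[1,N]$.

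\begin{lemma}\label{lem:filter}
\textup{(a)} For every $u$, $|\cK u|_\infty\le C\|u\|_\Sigma$ and $|Fu|_\infty\le C\gamma\|u\|_\Sigma$.

\noindent\textup{(b)} If $u$ is $\ell$-balanced, these bounds can be multiplied by $\min\{1,\gamma\ell\}^s$ and $\min\{1,\gamma\ell\}^{s-1}$, respectively.

\noindent\textup{(c)} For every $u$, $|F_\eta u|_\infty\le C\gamma\osc(u)$. The difference $\Xi$ between the first process in \eqref{eq:reduced} and $FW$ satisfies $\|\Xi\|_\Sigma+\gamma^{-1}|\Xi|_\infty\le C\max_l\osc(\nu(l\gamma))$.
\end{lemma}

\begin{proof}
Let $U$ be the sequence of partial sums of $u$, and let $\kappa'(i)=\kappa(i)-\kappa(i-1)$. Then $\cK u=\kappa*U$ and $Fu=\kappa'*U$. Part (a) follows from $\sum_i\|\kappa(i)\|\le C$ and $\sum_i\|\kappa'(i)\|\le C\gamma$.

For (b) we may assume $\gamma\ell\le1$. The sequence $U$ vanishes at the ends of blocks. By summation by parts it is orthogonal, on each block, to the polynomials of degree at most $s-1$. Consider a block before the current one, with lags $i_0\le i<i_0+\ell$ and $i_0\ge1$. Expanding $Q_\eta^{i-i_0}$ shows that on these lags $\kappa$ is within $C\gamma(\gamma\ell)^se^{-\mu\gamma i_0}$ of such a polynomial. All earlier blocks together thus contribute at most $C(\gamma\ell)^s\|u\|_\Sigma$ to $\kappa*U$. For $\kappa'$ the same argument has an extra factor $\gamma$. For the current block, the series in \eqref{eq:kernel} gives $\sum_{i<\ell}\|\kappa(i)\|\le C(\gamma\ell)^s$ and $\sum_{i<\ell}\|\kappa'(i)\|\le C\gamma(\gamma\ell)^{s-1}$.

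For (c), extend $u$ by zero and write $F_\eta u(k)=\eta^2A\sum_{i\ge0}Q_\eta^i\sum_{j=k-i}^ku_j$. The inner sum is at most $(1+\gamma i)\osc(u)$, which gives the first claim. Next, $\Xi=\sum_lc_lF_{l\gamma}u^{(l)}$ with $u^{(l)}=\nu(l\gamma)-\sum_{l'}c_{l'}\nu(l'\gamma)$, and $\sum_lc_lu^{(l)}=0$. The second claim follows from the first and the identity
\[
\sum_{k\le m}F_\eta u(k)=A^{-1}\Bigl\{\sum_{j\le m}u_j-\eta^{-1}Q_\eta F_\eta u(m)\Bigr\}.\qedhere
\]
\end{proof}

\subsection{The nonlinear terms}

For $j$ in window $i$, compute $\nu_j^{\rm loc}(\eta)$ from the run started at $\theta^*$ at time $(i-2)w$. By \eqref{eq:contract}, $\|\nu_j-\nu_j^{\rm loc}\|_p\le Ce^{-c\log^2n}$. Define
\[
V_i=\sum_lc_l\sum_{j=(i-1)w+1}^{iw}\nu_j^{\rm loc}(l\gamma),\qquad
V_i^*=\sum_l|c_l|\max_{m\le iw}\Bigl|\sum_{j=(i-1)w+1}^{m}\nu_j^{\rm loc}(l\gamma)\Bigr|.
\]
Both depend only on the observations in windows $i-1$ and $i$, and $|V_i|\le V_i^*$.

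\begin{lemma}\label{lem:nonlin}
Put $\alpha_p=\min\{1/2,(p-2)/4\}$. Then $\|V_i^*\|_p\le Cw$ and $\|V_i\|_2\lesssim\gamma^{\alpha_p}\sqrt w$. For all $y\ge\gamma^{-1/2}$,
\begin{equation}\label{eq:Vtail}
\PP\bigl\{V_i^*>\min(y,\gamma y^2)\log^9n\bigr\}\le Cwy^{-p}+Ce^{-c\log^2n}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:RD} and \eqref{eq:contract}. Since $|R_j|\le C|\Delta_{j-1}|^{\min(2,p/2)}$ and the $D_j$ are orthogonal, $\|V_i\|_2\le C(w\gamma^{\min(1,p/4)}+\sqrt{w\gamma})$. This is the second bound.

We use the following form of the inequality of \citet{Freedman}. Let $\zeta_j$ be martingale differences in $\R^d$ and let $z>0$. Then
\begin{equation}\label{eq:freedman}
\PP\Bigl\{\max_j|\zeta_j|\le z,\ \sum_j\E[|\zeta_j|^2|\mathcal F_{j-1}]\le z^2,\ \max_m\Bigl|\sum_{j\le m}\zeta_j\Bigr|>z\log^2n\Bigr\}\le Ce^{-c\log^2n}.
\end{equation}
To see this, apply the inequality to each signed coordinate with its values above $z$ set to zero. These are supermartingale differences bounded above by $z$.

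Consider one run started at $\theta^*$ at time $0$, for $j\le2w$. By Markov's inequality and \eqref{eq:contract}, outside an event of probability $Cwy^{-p}$ we have, for all these $j$,
\[
|Z_j|\le y,\qquad |D_j|\le\sqrt\gamma\,y,\qquad |\Delta_j|\le\sqrt\gamma\,y.
\]
The conditional variances of $D_j-Z_j$ then sum to at most $Cw(1+\gamma y^2)\le Cy^2\log^2n$. Outside the event in \eqref{eq:freedman}, the sums $M_j=\eta\sum_{i\le j}(D_i-Z_i)$ therefore satisfy $|M_j|\le C\gamma y\log^3n$. The vectors $x_j=\Delta_j-M_j$ satisfy $x_j=x_{j-1}-\eta\nabla G(\theta^*+x_{j-1}+M_{j-1})$, so
\[
|x_j|\le(1-\eta\mu)|x_{j-1}|+\eta L_p|M_{j-1}|.
\]
Hence $\max_j|\Delta_j|\le C\gamma y\log^3n$, and \eqref{eq:RD} gives $\sum_j|R_j|\le C\min(y,\gamma y^2)\log^8n$. Now apply \eqref{eq:freedman} to $D_j$ with $z=C\sqrt\gamma\,y\log^4n$. This bounds the partial sums of $D_j$ by $C\sqrt\gamma\,y\log^6n$. Since $\sqrt\gamma\,y\le\min(y,\gamma y^2)$, \eqref{eq:Vtail} follows.
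\end{proof}

For $1\le J\le\sqrt n$ put $J_*=\max(J,\gamma^{-1/2})$ and $v_0=\min(J_*,\gamma J_*^2)\log^9n$, so that $v_0\lesssim J$. Let $\bar Z_j$ be $Z_j$ truncated at $J$, and let $\bar V_i$ be $V_i$ truncated at $v_0$. Let $\bar T_i=\bar V_i-\sum_j\bar Z_j$, the sum being over window $i$.

\begin{lemma}\label{lem:trunc}
We have $|\mathfrak m(\bar T)-m_\gamma|\lesssim J^{1-p}$ and $\|\mathfrak S(\bar T)-S_\gamma\|\lesssim J^{2-p}$. Consequently $\|S_\gamma-S\|\lesssim\gamma^{1/2}+\gamma^{p/2-1}$.
\end{lemma}

\begin{proof}
Let $\Lambda_i$ and $\bar\Lambda_i$ be the sums of $-Z_j$ and $-\bar Z_j$ over window $i$. By the covariance decay and the bound on $\nu-\nu^{\rm loc}$, the pair $(m_\gamma,S_\gamma)$ differs negligibly from $(\mathfrak m,\mathfrak S)(\Lambda+V)$. Put $\Lambda'=\Lambda-\bar\Lambda$ and $V'=V-\bar V$. Then
\[
\E|\Lambda_i'|\le CwJ^{1-p},\qquad \operatorname{tr}\Cov(\Lambda'_i)\le CwJ^{2-p},\qquad \E|V_i'|^k\lesssim wJ_*^{k-p}\quad(k=1,2).
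\]
For the last bound, use \eqref{eq:Vtail} with $y=J_*$ for values of $V_i^*$ between $v_0$ and $J_*\log^9n$. Integrate \eqref{eq:Vtail} from there up to a large power of $n$, and use $\|V_i^*\|_p\le Cw$ beyond it. The claim about the mean follows.

The difference between $\Cov(\Lambda_0+V_0,\Lambda_i+V_i)$ and $\Cov(\bar T_0,\bar T_i)$ consists of terms of four kinds. Each is $\lesssim wJ^{2-p}$, for the following reasons.
\begin{itemize}
\item For $\Cov(\Lambda_0)-\Cov(\bar\Lambda_0)$, use $\|S-\Cov(\bar Z_0)\|\le CJ^{2-p}$.
\item For the covariance of two primed variables, use Cauchy--Schwarz.
\item For the covariance of a primed variable with $\bar V$, use $|\bar V_i|\lesssim J$.
\item For the covariance of $V'$ with $\bar\Lambda$, use $\E|V'_i|\lesssim wJ_*^{1-p}$ and Bernstein's inequality, which gives $|\bar\Lambda_i-\E\bar\Lambda_i|\lesssim J_*$ w.o.p.
\end{itemize}
Finally take $J=\gamma^{-1/2}$. Then $|\bar V_i|\lesssim1$, so $\|\mathfrak S(\bar T)-\Cov(\bar Z_0)\|\lesssim w^{-1/2}$. This gives the last claim.
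\end{proof}

\section{Gaussian couplings}\label{app:gauss}

Let $\Phi$ denote the standard Gaussian measure in any finite dimension.

\begin{lemma}\label{lem:transport}
Let $f$ be a probability density with respect to $\Phi$, and let $0<\sigma\le1/2$. There is a coupling of $U\sim f\Phi$ and $U'\sim\Phi$ with $\PP\{|U-U'|>3\sigma\}\le\int(|f-1|-\sigma)_+\,d\Phi$.
\end{lemma}

\begin{proof}
Call the integral $\beta$. Let $E$ be a closed set, and put $t=\Phi(E)$ and $t_*=\min(t,1-t)$. Integrating over $E$ or over its complement gives $\int_Ef\,d\Phi\le t+\sigma t_*+\beta$.

Let $\Phi_1$ be the normal distribution function. By Gaussian isoperimetry \citep{Borell}, the closed $r$-neighborhood $E^r$ has measure at least $t(r)=\Phi_1(\Phi_1^{-1}(t)+r)$. As long as $t(r)\le t+t_*/2$, we have $t'(r)\ge\sqrt{2/\pi}\min\{t(r),1-t(r)\}\ge t_*/3$. Thus $\int_Ef\,d\Phi\le\Phi(E^{3\sigma})+\beta$ for every closed $E$. By the theorem of \citet{Strassen}, this is equivalent to the existence of the coupling.
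\end{proof}

The next result says that small local perturbations of Gaussian block sums do not accumulate, if one is free to change the Gaussian sequence. The perturbations need not be smooth. The merging scheme follows \citet{LW}.

\begin{proposition}[Absorption]\label{prop:absorb}
Fix $\alpha,\varepsilon>0$. Let $\ell\le n^2$ and let $(\omega_i)_{i\in\mathbb Z}$ be i.i.d. Suppose that the vectors $Y_j$ in the $i$th $\ell$-block are a fixed function of $\omega_i$ and are i.i.d.\ $N(m_0,\Sigma_0)$, with $m_0,\Sigma_0,\Sigma_0^{-1}$ bounded. Let $e_i$ be a fixed function of $(\omega_{i-1},\omega_i)$ with $|e_i|\le v$, where $1\le v\le n^{-\alpha}\sqrt\ell$. Let $T_i$ be $e_i$ plus the sum of the $Y_j$ over block $i$. Then one can construct i.i.d.\ $Y'_j\sim N(\mathfrak m(T),\mathfrak S(T))$ such that w.o.p.
\[
\max_{k\le n^2}\Bigl|\sum_{j=1}^kY_j+\sum_{1\le i\le k/\ell}e_i-\sum_{j=1}^kY'_j\Bigr|\le n^\varepsilon v.
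\]
\end{proposition}

\begin{proof}
Put $\lambda=\min(\alpha,\varepsilon)/4$, $L=\lceil n^\lambda\rceil$, $r_*=\lceil3/\lambda\rceil$, $\delta=\lambda/(2r_*)$ and $\rho=v/\sqrt\ell$. Then $L^{5/2}\rho\to0$. We show how to merge $L$ blocks into one while multiplying $v$ by only $n^\delta$. By an affine change of variables, which changes $v$ by a bounded factor, we may take $Y_j\sim N(0,I)$ in this construction. Consider the blocks $1,\dots,L$.

\emph{Step 1: moving the perturbation into the first block.} Let $\tau_i$ be $\ell^{-1/2}$ times the sum of the $Y_j$ over block $i$. Put $\tau_-=\tau_2+\dots+\tau_L$ and $\tau=(\tau_1+\tau_-)/\sqrt L$. Define
\[
H=\ell^{-1/2}\sum_{i=3}^Le_i,\qquad M=\frac{\E[H\tau_-^\top]}{L-1},\qquad h=(I+M)^{-1}(H-\E H-M\tau_-).
\]
Each $e_i$ is correlated only with $\tau_{i-1}$ and $\tau_i$, so $\|M\|\le C\rho$ and $|h|\le C\rho(L+|\tau_-|)$. The vector $h$ is a function of $\omega_2,\dots,\omega_L$, with $\E h=0$ and $\E[h\tau^\top]=0$. Let $\tilde Y_j=Y_j+h/\sqrt\ell$ on block $1$ and $\tilde Y_j=Y_j$ on the other blocks. Then
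\begin{equation}\label{eq:total}
(I+M)\sum_{j\le L\ell}\tilde Y_j+\sqrt\ell\,\E H=\sum_{j\le L\ell}Y_j+\sum_{i=3}^Le_i+\sqrt\ell\,M\tau_1 .
\end{equation}

\emph{Step 2: density estimates.} Given $\omega_2,\dots,\omega_L$, the first block of $\tilde Y$ is a shifted Gaussian vector. Let $\mathcal E=\exp(h^\top\tau_1-|h|^2/2)$. Then $\tilde Y$ has density $f$ with respect to $\Phi$, where $f(Y)=\E[\mathcal E|Y]$. Its normalized total $(L\ell)^{-1/2}\sum_j\tilde Y_j$ has density $f_1$, where $f_1(\tau)=\E[\mathcal E|\tau]$. For each fixed $q\ge2$ we have $\E\mathcal E^q=\E e^{q(q-1)|h|^2/2}\le C_q$. Taylor's formula then gives
\[
\|\mathcal E-1\|_q\le C_qL\rho,\qquad \|\mathcal E-1-h^\top\tau_1\|_q\le C_qL^2\rho^2\le C_q\rho/\sqrt L .
\]

We now bound $\E[h^\top\tau_1|\tau]$. Let $\mathsf H_\beta$, $\beta\in\mathbb N^d$, be the orthonormal Hermite polynomials, of total degree $|\beta|$. Mehler's formula gives
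\[
\E[\mathsf H_\beta(\tau)|\omega_{i-1},\omega_i]=(2/L)^{|\beta|/2}\,\mathsf H_\beta\bigl((\tau_{i-1}+\tau_i)/\sqrt2\bigr).
\]
Since $\E[\tau_-|\tau]$ is linear, it follows that $|\E[h\,\mathsf H_\beta(\tau)]|\le2L\rho(2/L)^{|\beta|/2}$ for $|\beta|\ge2$. For $|\beta|\le1$ this expectation is zero. Gaussian integration by parts in $\tau_1$ gives
\[
\E[h^\top\tau_1\mathsf H_\beta(\tau)]=L^{-1/2}\E[h^\top\nabla\mathsf H_\beta(\tau)].
\]
This vanishes for $|\beta|\le2$, and is at most $C\sqrt{|\beta|L}\,\rho\,(2/L)^{(|\beta|-1)/2}$ otherwise. By hypercontractivity, $\|\mathsf H_\beta(\tau)\|_q\le(q-1)^{|\beta|/2}$. Summing the Hermite series over $|\beta|\ge3$ yields $\|\E[h^\top\tau_1|\tau]\|_q\le C_q\rho/\sqrt L$. Therefore
\begin{equation}\label{eq:dens}
\|f-1\|_{L^q(\Phi)}\le C_qL\rho,\qquad \|f_1-1\|_{L^q(\Phi)}\le C_q\rho/\sqrt L .
\end{equation}

\emph{Step 3: restoring the Gaussian law.} Write $\tilde Y=(t,z)$ in orthonormal coordinates, where $t$ is the normalized total. Put $\sigma=n^{\delta/2}L\rho$ and $\sigma_1=n^{\delta/2}\rho/\sqrt L$. Given $t$, the vector $z$ has density $f/f_1$. Use Lemma~\ref{lem:transport} with $\sigma$, conditionally on $t$, to couple $z$ with a standard Gaussian $z^*$ independent of $t$. These couplings can be chosen measurably in $t$ \citep[Corollary~5.22]{Villani}. Use the lemma with $\sigma_1$ to couple $t$ with a standard Gaussian $t^*$, conditionally independent of $(z,z^*)$ given $t$.

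Then $Y^*=(t^*,z^*)$ is standard Gaussian. The bounds $|t-t^*|\le3\sigma_1$ and $|z-z^*|\le3\sigma$ fail with probability at most
\[
\int(|f_1-1|-\sigma_1)_+\,d\Phi+\int(|f-f_1|-\sigma f_1)_+\,d\Phi .
\]
The second integrand vanishes when $|f-1|$ and $|f_1-1|$ are both at most $\sigma/4$. Since $q$ is arbitrary in \eqref{eq:dens}, both integrals are negligible. Define
\[
Y_j^+=(I+M)Y_j^*+\frac{\E H}{L\sqrt\ell},\qquad e^+=\sum_{j\le L\ell}(Y_j-Y_j^+)+\sum_{i=1}^Le_i .
\]
By \eqref{eq:total}, $e^+=e_1+e_2-\sqrt\ell\,M\tau_1+\sqrt{L\ell}\,(I+M)(t-t^*)$. Hence $|e^+|\le n^\delta v$ w.o.p., and we truncate $e^+$ at this level.

Inside the merged block, Cauchy--Schwarz bounds the partial sums of $\tilde Y-Y^*$ by $3\sqrt{L\ell}(\sigma+\sigma_1)$ w.o.p. The partial sums of $Y-\tilde Y$, of $Y^*-Y^+$ and of the $e_i$ are $\lesssim Lv$ w.o.p.

\emph{Step 4: iteration.} Carry out this construction in each group of $L$ blocks, with independent auxiliary randomness. The pair $(Y^+,e^+)$ has the structure assumed in the proposition, with block length $L\ell$ and bound $n^\delta v$. The ratio $\rho$ has not increased. W.o.p.\ the old and new perturbed walks agree at multiples of $L\ell$ and differ by at most $n^\delta L^{3/2}v$ in between. The new block totals equal the merged old ones unless truncation occurs, and all have polynomially bounded moments. So $\mathfrak m$ and $\mathfrak S$ change negligibly.

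After $r_*$ steps the total error is at most $Cn^{2\lambda}v$. The block length $\ell_*$ now exceeds $n^2$, so no perturbation is left before time $n^2$. The final bound is $v_*=n^{\lambda/2}v$. Up to negligible errors, the final Gaussian vectors have mean within $v_*/\ell_*$ of $\mathfrak m(T)$ and covariance within $Cv_*/\sqrt{\ell_*}$ of $\mathfrak S(T)$. An affine map gives them exactly this mean and covariance, and w.o.p.\ it changes the partial sums up to time $n^2$ by $\lesssim v_*$.
\end{proof}

Let $\mathsf p_0,\dots,\mathsf p_s$ be the orthonormal polynomials for counting measure on $\{1,\dots,b\}$. Equivalence of norms on polynomials of degree at most $s$ gives $|\mathsf p_k(j)|\le C/\sqrt b$. Let $\Pi$ be the orthogonal projection onto their span, acting on each coordinate of a sequence.

\begin{lemma}[Block moments]\label{lem:edge}
Fix $\delta>0$. Let $J\ge n^{1/p}$ and $n^\delta J^2\le b\le n^2$. Let $\xi_1,\dots,\xi_b$ be i.i.d.\ with mean zero, covariance $I$, $\|\xi_1\|_p\le C$ and $|\xi_1|\le CJ$. Put $\Theta=(\sum_j\mathsf p_k(j)\xi_j)_{0\le k\le s}$. Then $\Theta$ can be coupled with a vector $\Theta^\diamond$ of law $(1+\psi)\Phi$, where $|\psi|\le J^{2-p}$, so that $|\Theta-\Theta^\diamond|\le n^\delta/\sqrt b$ w.o.p. If $p\ge3$, one can take $\psi=0$.
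\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\xi_1$. Since $|\varphi(u)-1+|u|^2/2|\le C|u|^{\min(p,3)}$, we have $|\varphi(u)|\le e^{-|u|^2/4}$ for $|u|\le c$. For $t=(t_0,\dots,t_s)$ put $t(j)=\sum_k\mathsf p_k(j)t_k$. Then $\sum_j|t(j)|^2=|t|^2$ and $|t(j)|\le C|t|/\sqrt b$. The characteristic function $\prod_j\varphi(t(j))$ of $\Theta$ is thus bounded by $e^{-|t|^2/4}$ for $|t|\le c'\sqrt b$.

Let $\zeta$ be independent of $\Theta$, with a fixed law that has all moments and whose characteristic function is supported in the ball of radius $c'$. For example, take as density the normalized squared modulus of the Fourier transform of a smooth function with small support. The characteristic function $\varphi_*$ of $\Theta'=\Theta+\zeta/\sqrt b$ satisfies $|\varphi_*(t)|\le e^{-|t|^2/4}$ for all $t$.

Put $\vartheta=J^{(3-p)_+}/\sqrt b\le n^{-\delta/2}$. For $k\ge3$, the cumulants of order $k$ of $\Theta$ are at most
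\[
C_kb^{1-k/2}\E|\xi_1|^k\le C_k\vartheta\,(J/\sqrt b)^{k-3}.
\]
The derivatives of order $k$ of $\log\varphi$ are at most $C_k\E|\xi_1|^k$ near zero. So the displayed bound also holds for the derivatives of order $k$ of $\sum_j\log\varphi(t(j))$ on $|t|\le\log n$. For $\zeta/\sqrt b$ the corresponding bounds are $C_kb^{-k/2}$, $k\ge1$. Expand $\log\varphi_*(t)+|t|^2/2$, and then its exponential, to a large fixed order. On $|t|\le\log n$ this gives
\[
\varphi_*(t)=e^{-|t|^2/2}\{1+P(it)\}+\text{a negligible error},
\]
where $P$ is a real polynomial of bounded degree with $P(0)=0$ and coefficients $O(\vartheta)$.

Both $\varphi_*$ and the main term have negligible integral over $|t|>\log n$. By Fourier inversion, the Lebesgue density of $\Theta'$ is uniformly within a negligible error of that of $(1+\tilde P)\Phi$. Here $\tilde P$ is a polynomial with coefficients $O(\vartheta)$ and $\int\tilde P\,d\Phi=0$. Let $\psi$ be $\tilde P(x)\mathbf 1\{|x|\le\log n\}$ minus its $\Phi$-mean, so that $|\psi|\lesssim\vartheta$. The probability measure $(1+\psi)\Phi$ has negligible mass outside the ball $|x|\le\log n$. On that ball it is negligibly far from the law of $\Theta'$. Hence the two laws are at negligible total variation distance.

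Also $|\zeta|\le n^{\delta/2}$ w.o.p. If $p<3$, then $\vartheta\le n^{-\delta/2}J^{2-p}$ and the proof is complete. If $p\ge3$, then $\vartheta=b^{-1/2}$, and Lemma~\ref{lem:transport} couples $(1+\psi)\Phi$ with $\Phi$ at distance $\lesssim b^{-1/2}$.
\end{proof}

\begin{lemma}[Changing the mean and covariance]\label{lem:change}
Let $S_1,S_2$ and their inverses be bounded, and let $s<\ell\le n^2$. I.i.d.\ sequences of length $N$ with laws $N(m_1,S_1)$ and $N(m_2,S_2)$ can be coupled so that their difference $u$ is $\ell$-balanced and $\|u\|_\Sigma\lesssim\|S_1-S_2\|\sqrt\ell$, outside a negligible event and an event of probability at most
\[
C\sqrt N\,|m_1-m_2|+C\lceil N/\ell\rceil^{1/2}\|S_1-S_2\|.
\]
\end{lemma}

\begin{proof}
First give both sequences mean $m_1$ and subtract it. On each $\ell$-block, the $s+1$ coefficients in the orthonormal polynomials are i.i.d.\ $N(0,S_i)$ and independent of the residual. By Pinsker's inequality, all coefficients in all blocks can be made equal outside an event of probability $C\lceil N/\ell\rceil^{1/2}\|S_1-S_2\|$. Take the residuals to be $S_i^{1/2}(I-\Pi)\xi'$, with the same standard Gaussian sequence $\xi'$. Their difference is balanced and obeys the stated bound w.o.p. Finally, by Pinsker's inequality again, changing the mean of the second sequence to $m_2$ costs $C\sqrt N|m_1-m_2|$ in total variation.
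\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

We prove Theorem~\ref{thm:upper} and the first part of Theorem~\ref{thm:traj}. Fix $0<\delta\le\min\{1/(4p),a_0\alpha_p\}$. Let $b$ and $B$ be the powers of two with
\[
n^\delta J^2\le b<2n^\delta J^2,\qquad n^\delta J_*^2\le B<2n^\delta J_*^2 .
\]
We call $b$-blocks \emph{short} and $B$-blocks \emph{long}. Both $b$ and $w$ divide $B$, and $B\le2n^{1+\delta}$. Let $J_\circ=1$ if $J\le\gamma^{-1/2}$ and $J_\circ=J$ otherwise. Then $v_0\lesssim J_\circ\le1+r_s(J)\le1+r_{s-1}(J)$.

\begin{proposition}\label{prop:core}
There is a coupling with i.i.d.\ $W_j^\diamond\sim N(m_\gamma,S_\gamma)$ such that, outside an event of probability $\lesssim nJ^{-p}$, we have $\max_l\osc(\nu(l\gamma))\lesssim J_\circ$ and $W-W^\diamond=u+u'$ on $[1,N]$, where
\[
\|u\|_\Sigma\le n^{5\delta}J_\circ,\qquad \|u'\|_\Sigma\le n^\delta J,\qquad u'\text{ is $b$-balanced}.
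\]
\end{proposition}

Given the proposition, Lemma~\ref{lem:filter} shows that the partial sums of the two processes in \eqref{eq:reduced} differ by at most $C\{n^{5\delta}J_\circ+n^{(s+1)\delta}r_s(J)\}$. The processes themselves differ by at most $C\gamma\{n^{5\delta}J_\circ+n^{s\delta}r_{s-1}(J)\}$. Both upper bounds follow by taking $\delta$ small.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Step 1: truncation.} Let $\bar W_j=-\bar Z_j$, with $\bar V_i$ added when $j=iw$. Apply Markov's inequality, and \eqref{eq:Vtail} with $y=J_*$. Outside an event of probability $\lesssim nJ^{-p}$, we have $Z_j=\bar Z_j$ for $j\le N$, $V_i^*\le v_0$ for all windows meeting $[1,N]$, and $\sum_{j\le N}|\nu_j-\nu_j^{\rm loc}|\le1$ for each learning rate. Then
\begin{equation}\label{eq:step1}
\max_l\osc(\nu(l\gamma))+\|W-\bar W\|_\Sigma\lesssim J_\circ .
\end{equation}
It remains to approximate $\bar W$.

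Let $U_i$ be the sum of the variables $\bar V_k-\E\bar V_k$ over the windows of long block $i$. Put
\[
v_1=n^{3\delta}+n^{\delta/4}J_\circ\le2n^{-\delta/4}\sqrt b .
\]
We claim that w.o.p.\ $U_i$ and all its partial sums are at most $v_1/2$. If $J\le\gamma^{-1/2}$, there are at most $2n^\delta$ terms, each $\lesssim1$. Otherwise apply Bernstein's inequality separately to the odd and the even windows. By Lemma~\ref{lem:nonlin} and the choice of $\delta$, it gives the bound $\lesssim\gamma^{\alpha_p}\sqrt B+J\lesssim J$. This proves the claim.

\emph{Step 2: short blocks.} Let $\bar S=\Cov(\bar Z_0)$, which tends to $S$. Put $\xi_j=-\bar S^{-1/2}(\bar Z_j-\E\bar Z_j)$ and $\bar m=\E\bar V_0/w$. Independently on each short block, take $(\Theta,\Theta^\diamond)$ from Lemma~\ref{lem:edge} and a fresh standard Gaussian sequence $\xi'$. Define on that block
\begin{align*}
Y&=\bar m-\E\bar Z_0+\bar S^{1/2}\Bigl\{\sum_k\mathsf p_k\Theta_k^\diamond+(I-\Pi)\xi'\Bigr\},\\
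u^{\rm bal}&=\bar S^{1/2}(I-\Pi)(\xi-\xi'),\qquad u^{\rm pol}=\bar S^{1/2}\sum_k\mathsf p_k(\Theta_k-\Theta_k^\diamond).
\end{align*}
Then $\bar m-\bar Z=Y+u^{\rm bal}+u^{\rm pol}$. The sequence $u^{\rm bal}$ is $b$-balanced, and $\|u^{\rm bal}\|_\Sigma\lesssim\sqrt b$ w.o.p.\ by Bernstein's inequality. Within a short block, the partial sums of $u^{\rm pol}$ are at most $Cn^\delta$ w.o.p.

Let $\PP'$ be the product measure obtained by giving each short block the density $1/(1+\psi(\Theta^\diamond))$. For $p\ge3$ it equals $\PP$. Under $\PP'$ the $Y_j$ are i.i.d.\ Gaussian. Each block density has second moment at most $1+CJ^{4-2p}$, and $nJ^{2-2p}\le1$. So on any $k\le Cn/J^2$ short blocks,
\begin{equation}\label{eq:chi}
\|d\PP'/d\PP-1\|_{L^2(\PP)}\le CJ^{2-p}\sqrt k .
\end{equation}
The interval $(-B,N+B]$ is covered by $Cn/J^2$ short blocks. On it, the total variation distance between $\PP$ and $\PP'$ is thus at most $C\sqrt nJ^{1-p}\le CnJ^{-p}$. By Cauchy--Schwarz, events there that are negligible under $\PP$ are negligible under $\PP'$. We now work under $\PP'$.

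\emph{Step 3: two absorptions.} Apply Proposition~\ref{prop:absorb} inside one long block, with $\ell=b$ and $\varepsilon=\delta$. Take for $e_i$ the short block sums of $u^{\rm pol}$, truncated at $Cn^\delta$. Use the resulting coupling independently in every long block. We obtain i.i.d.\ Gaussian vectors $Y'_j$, with bounded mean and covariance $S+o(1)$. Within each long block, the partial sums of $Y+u^{\rm pol}-Y'$ are at most $Cn^{2\delta}$ w.o.p.

Apply the proposition again, to $Y'$, with $\ell=B$. Now $\omega_i$ consists of all variables attached to long block $i$. The perturbation $e_i$ is $U_i$ plus the sum of $Y+u^{\rm pol}-Y'$ over that block, truncated at $v_1$. W.o.p.\ this truncation has no effect. We obtain i.i.d.\ vectors $Y''_j\sim N(m',S')$ with
\begin{equation}\label{eq:step3}
\|\bar W-u^{\rm bal}-Y''\|_\Sigma\le Cn^\delta v_1\le Cn^{4\delta}J_\circ\qquad\text{w.o.p.}
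\end{equation}

\emph{Step 4: the mean and covariance.} In the second application, the totals $T_i$ equal the long block sums of $\bar W$ w.o.p. So, up to negligible errors, $(m',S')$ are the mean and covariance per step of these sums under $\PP'$. Under $\PP$ the same quantities are $\mathfrak m(\bar T)$ and $\mathfrak S(\bar T)$.

The long block sums, centered under $\PP$, are $\Lambda_i^B+U_i$, where $\Lambda^B_i$ is the sum of $\bar S^{1/2}\xi_j$ over the block. Under $\PP$ we have $\|U_i\|_4\le v_1\le\sqrt b$, and $\|\Lambda_i^B\|_4\le C\sqrt B$ by Rosenthal's inequality. By \eqref{eq:chi} and Cauchy--Schwarz, passing from $\PP$ to $\PP'$ has the following effects.
\begin{itemize}
\item The mean of $\Lambda^B_i+U_i$ changes by at most $CJ^{2-p}\sqrt{B/b}\sqrt B\le CBJ^{1-p}$.
\item Each covariance that involves some $U_i$ changes by at most $CJ^{2-p}\sqrt{B/b}\,v_1\sqrt B\le CBJ^{2-p}$.
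\item Under both measures, $\Cov(\Lambda^B_i)$ is a sum over $B/b$ independent short blocks. Each term changes by at most $CJ^{2-p}b$.
\end{itemize}
Together with Lemma~\ref{lem:trunc}, this gives $|m'-m_\gamma|\lesssim J^{1-p}$ and $\|S'-S_\gamma\|\lesssim J^{2-p}$.

\emph{Step 5: conclusion.} Apply Lemma~\ref{lem:change} with $\ell=b$. It gives i.i.d.\ $W_j^\diamond\sim N(m_\gamma,S_\gamma)$ such that $Y''-W^\diamond$ is $b$-balanced and $\|Y''-W^\diamond\|_\Sigma\lesssim\sqrt b$. The failure probability is $\lesssim\sqrt nJ^{1-p}\le nJ^{-p}$.

Finally, couple the true observations on $(-B,N+B]$ maximally with those of the construction under $\PP'$. This costs another $CnJ^{-p}$ and does not alter the law of $W^\diamond$. Set $u'=u^{\rm bal}+Y''-W^\diamond$ and $u=W-u^{\rm bal}-Y''$. The required bounds follow from \eqref{eq:step1}, \eqref{eq:step3} and $\sqrt b\le2n^{\delta/2}J$.
\end{proof}

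\section{Proof of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We find a linear statistic of the path that is small at each fixed time but large just after an extreme observation. A Gaussian process cannot have both properties.

Fix $0<\delta<\min\{\varepsilon/(4s+5),1/(2p),a_0/4\}$ and put
\[
r=r_s(J),\qquad h=\bigl\lceil n^{-4\delta}\min(J^2,\gamma^{-1})\bigr\rceil,\qquad x=n^{-\delta}J(\gamma h)^s .
\]
Then $h\to\infty$, $\gamma h\to0$ and $x\ge n^{-(4s+1)\delta}r$. Hence $1\le n^{-\varepsilon}r\le n^{-4\delta}x$. Index $\cS$ and $\mathcal G$ by the shifted time. Let $\partial$ be the backward difference of order $s+1$ at lag $h$, evaluated at times $n_1+(s+1)h<m\le N$.

\emph{Step 1: the nonlinear terms.} In an additive model $\nu=0$. Otherwise apply \eqref{eq:Vtail} with $y=\max(n^\delta J,\gamma^{-1/2})$. Outside an event of probability $o(nJ^{-p})$,
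\[
\max_l\osc(\nu(l\gamma))\lesssim1+n^{2\delta}\gamma J^2\le2n^{2\delta-\varepsilon}r\le2n^{-2\delta}x .
\]
The middle inequality uses $r\ge n^\varepsilon$ when $\gamma J^2\le1$, and also $r=J$ and $\gamma J\le n^{-\varepsilon}$ when $\gamma J^2>1$. The difference $\partial\cS_m$ is a fixed combination of sums of $h$ consecutive iterates. By \eqref{eq:reduced} and Lemma~\ref{lem:filter}(c), outside an event of probability $o(nJ^{-p})$,
\begin{equation}\label{eq:diff}
\partial\cS_m=-\sum_{j\ge1}\partial K(m-j)Z_j+O(n^{-\delta}x)\qquad\text{for all }m.
\end{equation}

\emph{Step 2: the kernel.} By \eqref{eq:kernel}, $\|\partial K(i)\|\le C(\gamma h)^s$ for $i<(s+1)h$. For larger $i$, the closed formula for $K$ gives $\|\partial K(i)\|\le C(\gamma h)^{s+1}e^{-\mu\gamma i}$. Hence
\begin{equation}\label{eq:var}
\sum_i\|\partial K(i)\|^2\le Ch(\gamma h)^{2s}\le Cn^{-2\delta}x^2 .
\end{equation}
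On the other hand, $\partial K(h-1)=K(h-1)=s!\binom hs\gamma^sA^{s-1}+O((\gamma h)^{s+1})$. Its smallest singular value is at least $c(\gamma h)^s$.

\emph{Step 3: a large difference occurs.} Let $\pi=\PP\{|Z_1|>n^{-\delta}J\}$. By \eqref{eq:tail} and Markov's inequality, $n^\delta J^{-p}\le\pi\le nJ^{-p}$. Put $k=\lceil nJ^{-p}\log n/\pi\rceil=o(n)$, and choose $k$ indices $j$ for which $m=j+h-1$ is an admissible time. The probability that $|Z_j|>n^{-\delta}J$ for one of them is at least
\[
1-\exp(-nJ^{-p}\log n)\ge(1-n^{-1})\,nJ^{-p},
\]
by concavity and $nJ^{-p}\le1$. For such a $j$, the term $\partial K(h-1)Z_j$ in \eqref{eq:diff} has norm at least $cx$.

The sum of the other terms is independent of $Z_j$. By \eqref{eq:var} it exceeds $n^{-\delta}x\log n$ with probability at most $C/\log^2n$. The probability that this happens at a chosen index with $|Z_j|>n^{-\delta}J$ is at most $Ck\pi/\log^2n=o(nJ^{-p})$. Therefore
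\begin{equation}\label{eq:jump}
\PP\bigl\{\max_m|\partial\cS_m|\ge cx/2\bigr\}\ge(1-o(1))\,nJ^{-p}.
\end{equation}

\emph{Step 4: a Gaussian process cannot follow.} Let $\mathcal D=\max_m|\cS_m-\mathcal G_m|$. If $\PP\{\mathcal D\le n^{-\varepsilon}r\}<\varepsilon$, the theorem holds because $nJ^{-p}\le1$. Otherwise \eqref{eq:diff}, \eqref{eq:var} and Chebyshev's inequality give, for each $m$,
\[
\PP\{|\partial\mathcal G_m|\le C_\varepsilon n^{-\delta}x\}\ge\varepsilon/2 .
\]
Each coordinate of $\partial\mathcal G_m$ is Gaussian, so its mean and standard deviation must be $O(n^{-\delta}x)$, uniformly in $m$. A union bound gives $\max_m|\partial\mathcal G_m|\lesssim n^{-\delta}x$ w.o.p. On the intersection of this event with the event in \eqref{eq:jump}, we have $2^{s+1}\mathcal D\ge cx/4$. Thus $\mathcal D>n^{-\varepsilon}r$ there.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:traj}]
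Apply the same argument to $\gamma^{-1}\hat\Delta_k$, whose kernel is $\gamma^{-1}\kappa$. Use $r=r_{s-1}(J)$, $x=n^{-\delta}J(\gamma h)^{s-1}$, and the difference $\partial$ of order $s$. Lemma~\ref{lem:filter}(c) again bounds the nonlinear part by $C\max_l\osc(\nu(l\gamma))$, so Step 1 is unchanged.

The norm of $\gamma^{-1}\partial\kappa(i)$ is at most $C(\gamma h)^{s-1}$ for $i<sh$ and at most $C(\gamma h)^se^{-\mu\gamma i}$ afterwards. This gives the analogue of \eqref{eq:var}. By \eqref{eq:kernel}, the smallest singular value of $\gamma^{-1}\kappa(h-1)$ is at least $c(\gamma h)^{s-1}$. Steps 3 and 4 use nothing else about the kernel.
\end{proof}

\section{Centering at the optimum and crossing probabilities}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We first show that $\sqrt N|m_\gamma-m|\to0$. In case (i) this follows from $|m_\gamma|\le C\gamma$ and $\sqrt{n_1}\,\gamma\to0$.

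In case (ii), consider the stationary solution $\Delta_0(\eta)=\eta\sum_{j\le0}Q_\eta^{-j}(-Z_j+D_j+R_j)$. By \eqref{eq:RD} and \eqref{eq:contract}, the $D$ part is $O(\gamma)$ in $L^2$ and the $R$ part is $O(\gamma^{\min(1,p/4)})$. Both are $o(\sqrt\gamma)$. The $Z$ part has covariance $\eta\Gamma+o(\gamma)$, so $\E\Delta_0\Delta_0^\top=\eta\Gamma+o(\gamma)$. Moreover,
\[
R_1=-\tfrac12\nabla^3G(\theta^*)[\Delta_0\Delta_0^\top]+o(|\Delta_0|^2),\qquad |R_1|\le C|\Delta_0|^2,
\]
and $|\Delta_0|^2/\gamma$ is uniformly integrable by \eqref{eq:contract}. Hence
\[
m_\gamma=-\frac\gamma2\Bigl(\sum_lc_l\,l\Bigr)\nabla^3G(\theta^*)[\Gamma]+o(\gamma)=m+o(\gamma)
\]
by \eqref{eq:weights}. Since $\sqrt N\gamma=O(1)$, the claim follows.

As $p\ge3$, Lemma~\ref{lem:trunc} gives $\|S_\gamma-S\|\lesssim\sqrt\gamma$. For $\varepsilon<1$, apply Lemma~\ref{lem:change} with $\ell=\lceil n^\varepsilon/\gamma\rceil$. It couples $N(m_\gamma,S_\gamma)$ inputs with $N(m,S)$ inputs so that their partial sums differ by $\lesssim n^{\varepsilon/2}$. The mean contributes $o(1)$ to the failure probability, and the covariance contributes $\lesssim\sqrt\gamma+n^{-\varepsilon/2}\sqrt n\gamma$, which tends to zero polynomially. Lemma~\ref{lem:filter}(a) and Corollary~\ref{cor:exp}(a) complete the proof.
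\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cross}]
The condition on $p$ implies $p>3$, so $J=n^{3/(2p)}$ is admissible in Theorem~\ref{thm:upper}. For this choice $nJ^{-p}=n^{-1/2}$ and $r_s(J)\le\gamma^sJ^{2s+1}\le n^{o(1)}$. Thus for each $\varepsilon>0$ the normalized paths can be coupled within $n^{-1/2+\varepsilon}$, outside an event of probability $n^{-1/2+\varepsilon}$. This is the Prokhorov bound.

We have $K(i)\to A^{-1}$ as $\gamma i\to\infty$, and $n\gamma\to\infty$. So the variables $v^\top\cS_m^\diamond/\sqrt n$ with $m\ge\tau n$ have variances bounded below. Nazarov's inequality \citep{CCK} states that a Gaussian vector $U\in\R^k$ with all variances at least $\sigma^2$ satisfies, for every $y\in\R^k$ and $t>0$,
\[
\PP\{U_i\le y_i+t\ \text{for all }i\}-\PP\{U_i\le y_i\ \text{for all }i\}\le\frac t\sigma\bigl(\sqrt{2\log k}+2\bigr).
\]
On the coupling event, the crossing event for $\cS$ lies between the crossing events for $\cS^\diamond$ with boundaries $h_m\pm|v|n^\varepsilon$. Apply the inequality with $t=|v|n^{-1/2+\varepsilon}$, and let $\varepsilon$ tend to zero.
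\end{proof}

\end{document}
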